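# PARALLEL ROUNDS IN MASKED GENERATION: SWAP DEFECT AND THE PRICE OF AN ORDER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much parallelism survives when a masked conditional table is only approximately compatible. Suppose that exchanging two consecutive reveals changes their joint law by at most $\varepsilon$ in Hellinger distance. With polynomially many row queries and polynomial-size alphabets, the round complexity depends on who chooses the order. If the sampler chooses, it is $\widetilde\Theta(n\varepsilon^{1/2})$, and a uniformly random order is optimal among all policies. If the order is prescribed, it is $\widetilde\Theta(n\varepsilon^{1/3})$. Both laws hold until they reach about $\sqrt n$. The samplers are exact, even when different orders generate nearly disjoint laws, and the matching lower bounds allow arbitrary algorithms with constant error. Maximum-confidence decoding instead has a threshold at $\varepsilon\asymp n^{-3/2}$, where its cost jumps from $\widetilde O(\sqrt n)$ to $\Omega(n)$.

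## 1 INTRODUCTION

A masked model can answer many conditional queries at once. If its answers are the conditionals of one joint law, $\widetilde O(\sqrt n)$ rounds of queries produce an exact sample of length $n$ (Anari et al., 2025). If only the rows of a single order are informative, no comparable speed-up is possible (Anari et al., 2024). Learned tables lie between these cases, and Anonymous (2027) measures where by the Hellinger energy of a two-position swap. That work bounds the distance between two sequential decoders through the depth of a swap route, and it distinguishes this depth from parallel time. We ask whether the same local quantity controls parallel time as well: *if every swap defect is small, how many rounds does it take to reproduce a sequential decoder?*

There are three answers.

| Law to be sampled | Rounds | Range of the defect |
|---|---|---|
| Order chosen by the sampler | $\widetilde\Theta(n\varepsilon^{1/2})$ | $\varepsilon\gtrsim 1/n$ |
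| Prescribed anchor order | $\widetilde\Theta(n\varepsilon^{1/3})$ | $\varepsilon\gtrsim n^{-3/2}\sqrt{\log n}$ |
| Maximum-confidence order | $\Theta(n)$ | $\varepsilon\ge85n^{-3/2}$ |

At $\varepsilon=0$ the three tasks coincide. At $\varepsilon=C/n$, for a large constant $C$, they cost $n^{1/2}$, $n^{2/3}$ and $n$ rounds, up to logarithms.

**A free order pays a square root.** Along a random order, the prediction for an unrevealed position is a martingale up to a drift of $O(\varepsilon)$ per step. This limits how quickly predictions go stale, and gives an exact sampler with $\widetilde O(\sqrt n+n\sqrt\varepsilon)$ rounds (Theorem 2). No adaptive policy improves the exponent (Theorem 5).

**A prescribed order pays a cube root.** On a window of about $\varepsilon^{-2/3}$ positions, a random order is a good draft for the anchor order. The draft takes about the square root of the window length in rounds, and it can be corrected exactly at comparable cost (Theorem 4). Conversely, each such window can hide the information needed to start the next one (Theorem 5).

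**Confidence selection has a threshold.** Well below $n^{-3/2}$, all policies have nearly the same law. At a constant multiple of that scale, confidence decoding needs linearly many rounds, even for binary tables with product output laws (Theorem 6).

**Position relative to prior work.** Kim (2026) characterizes compatibility by two-position curl. Anonymous (2027) introduces the swap energy and the layer argument that we use in Lemma 1. Xu & Bouyarmane (2026) also bound differences between policies by two-token effects.

For compatible tables, Anari et al. (2024) prove bounds of $\widetilde O(n^{2/3})$ and $\widetilde\Omega(n^{1/3})$ rounds. Anari et al. (2025) improve the upper bound to $O(\sqrt{n\log K}\log^3n)$ for alphabet size $K$, and also treat noisy access to a single target law. Here the orders may disagree almost completely, and the target is the table's own law in a specified order. Our anchor correction adapts their recursive speculative rejection sampling, which builds on Leviathan et al. (2023). Lemma 3 extends the pinning argument of Montanari (2008) and Raghavendra & Tan (2012) to incompatible rows.

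The lower bounds use successive exposure (Karp et al., 1988; Anari et al., 2024). The closest construction is that of Kou & Wang (2026), who combine graded random codebooks with an oracle that ignores invalid inputs to prove an $\widetilde\Omega(n^{1/3})$ bound for approximate diffusion scores. We also borrow from random subcubes (Mora & Zdeborová, 2008), polynomial secret sharing (Shamir, 1979) and hash chains. Wen et al. (2026) prove round bounds, including one for confidence rules, when the target is known and each batch is drawn independently. Our contribution is the tight dependence on the swap defect, and the resulting separation of the three ways to choose an order.

## 2 SWAP DEFECT AND QUERY ROUNDS

A table gives a positive normalized row $q_i(\cdot\mid h)$ for every context $h=(S,x_S)$ and every $i\in[n]\setminus S$. Alphabets have size at most $K$, where $K\ge2$, and $\Lambda=\log(1+Kn)$. A policy $\mathcal A$ repeatedly selects an unrevealed position and draws its value from the current row. We write $P_{\mathcal A}$ for its output law and $P_\pi$ for the law of a fixed order.

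Let $H^2(P,Q)=\frac12\sum(\sqrt P-\sqrt Q)^2$. The two orientations of a swap $f=(S;i,j)$ are
$$A_f(x,y\mid h)=q_i(x\mid h)\,q_j(y\mid h,i=x),\qquad B_f(x,y\mid h)=q_j(y\mid h)\,q_i(x\mid h,j=y).$$
The table has **defect at most $\varepsilon$** if $H(A_f,B_f)\le\varepsilon$ for all $f$ and $h$. Thus $\varepsilon^2$ bounds the local energy of Anonymous (2027).

A query returns one entire row exactly. A **round** is a batch of queries chosen from earlier answers and private randomness. Computation between rounds is free, and the algorithm knows $\varepsilon$.

The distance $H$ is a metric, contracts under kernels, and satisfies $H^2\le\mathrm{TV}\le\sqrt2H$. If two joint laws share a first marginal, their $H^2$ is the average $H^2$ of their second-step kernels. For $\theta,\theta'\in[0,\pi/2]$,
$$H^2\big(\mathrm{Bern}(\sin^2\theta),\mathrm{Bern}(\sin^2\theta')\big)=1-\cos(\theta-\theta')\le(\theta-\theta')^2/2. \tag{1}$$
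For positive sequential laws on a finite tree,
$$H^2(P,Q)\le\tfrac{15}2\,\mathbb E_P\sum_tH^2\big(P_t(\cdot\mid X_{<t}),Q_t(\cdot\mid X_{<t})\big). \tag{2}$$
This is Lemma D.2 of Foster et al. (2024), where the constant is $7$. See also Anonymous (2027, Lemma 11).

**Lemma 1** (Diameter of all policies). *If the defect is at most $\varepsilon$, then every deterministic context-based policy $\mathcal A$ and every fixed order $\sigma$ satisfy*
$$\mathrm{TV}(P_{\mathcal A},P_\sigma)\le6n^{3/2}\varepsilon.$$

Section A connects $\mathcal A$ to $\sigma$ by $2n$ adaptive swap layers. Fixing a context and restricting to $b$ unrevealed positions does not increase the defect, so the lemma also applies with $b$ in place of $n$.

## 3 A FREE ORDER COSTS A SQUARE ROOT

**Theorem 2** (Exact random-order sampling). *Fix any context and any $b$ unrevealed positions of a table with defect at most $\varepsilon$. There is an algorithm that returns a uniform order $\pi$ of these positions and values whose law, given $\pi$, is exactly $P_\pi$ started from that context. It makes $O(b^2)$ queries in expectation, and for every integer $k\ge0$,*
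$$\Pr\{\text{rounds}>kT_b\}\le2^{-k},\qquad T_b=O\big(\sqrt{b\Lambda(1+b\varepsilon)}\big). \tag{3}$$

Consider the sequential process that reveals a uniformly chosen remaining position $I_t$ at step $t$ and reaches context $h_t$. Divide it into *stages* by stopping times. Let $s(t)\le t$ be the latest stage boundary, with $s(0)=0$.

**Lemma 3** (Pinning under a swap defect). *If every stage has at most $g$ steps and $\Gamma=\Lambda(1+b\varepsilon)$, then*
$$\mathbb E\sum_{t=0}^{b-1}H^2\big(q_{I_{t+1}}(\cdot\mid h_t),\,q_{I_{t+1}}(\cdot\mid h_{s(t)})\big)\le1+5g\Gamma.$$

Section B proves the lemma with a smoothed entropy.

*Proof of Theorem 2.* Put $g=\lceil\sqrt{b/\Gamma}\rceil$. Within a stage, index the steps from its starting context $h_0$ and define
$$\rho_s=\prod_{u=1}^s\frac{q_{I_u}(X_{I_u}\mid h_{u-1})}{q_{I_u}(X_{I_u}\mid h_0)},\qquad\rho_0=1.$$
The stage ends when $\rho_s>4$, when $s=g$, or when no position remains.

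A *trial* proposes a whole stage. It picks $s$ uniformly from $[g]$ and fails if fewer than $s$ positions remain. Otherwise it picks $s$ distinct positions uniformly. It draws the first $s-1$ values from their rows at $h_0$, and the last value from its row at $h_{s-1}$. If the stage would end exactly at step $s$, the trial accepts with probability $\rho_{s-1}/4\le1$; otherwise it fails. This takes two rounds and at most $2g$ queries.

Each complete stage record is proposed and accepted with $1/(4g)$ times its sequential probability. An accepted record therefore has exactly the right law. An *attempt* runs $4g$ trials in parallel and keeps the first accepted one, so it succeeds with probability greater than $1/2$. We repeat attempts until all positions are revealed. There are at most $b$ stages, so the expected number of queries is at most $16g^2b=O(b^2)$.

To count stages, compare a stage with the process that draws every value from its row at $h_0$ and uses the same stopping rule. The likelihood ratio of the stopped records is $\rho$. Their squared Hellinger distance is thus $\frac12\mathbb E(1-\rho^{-1/2})^2\ge\frac18\Pr\{\rho>4\}$. By (2) and Lemma 3,
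$$\mathbb E[\text{number of stages}]\le b/g+1+60(1+5g\Gamma).$$
This is $O(\sqrt{b\Gamma})$ when $\Gamma\le b$. Otherwise the trivial bound $b$ is $O(\sqrt{b\Gamma})$.

The same estimate, with the same $g$, holds from every later context. Hence the expected number of remaining rounds is $O(\sqrt{b\Gamma})$ after every attempt. Applying Markov's inequality to consecutive blocks of attempts gives (3). □

## 4 A PRESCRIBED ORDER COSTS A CUBE ROOT

**Theorem 4** (Exact anchor sampling). *For every fixed order $\sigma$ and every table with defect at most $\varepsilon$, one can sample exactly from $P_\sigma$ with $O(n^2)$ expected queries and*
$$O\big(\sqrt\Lambda\,(\sqrt n+n\varepsilon^{1/3})\big)$$
*expected rounds.*

*Proof.* By increasing $\varepsilon$ we may assume $\varepsilon\ge n^{-3/2}$. If $\varepsilon>1/24$, sequential sampling suffices. Otherwise put $\delta_b=6b^{3/2}\varepsilon$, and let $b_0$ be the largest power of two with $\delta_{b_0}\le1/4$. Then $b_0=\Theta(\varepsilon^{-2/3})$, $b_0\le n$ and $\delta_{b_0}>1/12$. We generate consecutive anchor windows of length $b_0$, padding the last with independent dummy positions. It suffices to spend $O(\sqrt{b_0\Lambda})$ rounds and $O(b_0^2)$ queries per window.

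**Procedure.** For a power of two $b\le b_0$, let $\mu$ be the law of the next $b$ anchor positions given the current prefix. If $b=1$, sample its row. Otherwise proceed as follows.

1. Use Theorem 2 to draw an order $\pi$ and a sample $X$ from its law $\nu=\nu_\pi$. Evaluate $\mu(X)$ and $\nu(X)$ in one round. Return $X$ with probability $\min\{1,\mu(X)/\nu(X)\}$.
2. After a rejection, draw a batch of $N=\lfloor1/(2\delta_b)\rfloor$ independent samples $Y\sim\mu$ in parallel. Each uses two consecutive recursive calls of length $b/2$. In one more round, accept each $Y$ with probability $(1-\nu(Y)/\mu(Y))_+$. Return the accepted sample of least index, and repeat the batch if there is none.

Given $\pi$, step 1 returns the measure $\min(\mu,\nu)$ and step 2 returns $(\mu-\nu)_+$. The output law is therefore exactly $\mu$.

**Number of batches.** Lemma 1 gives $\Delta:=\mathrm{TV}(\mu,\nu)\le\delta_b$ for every $\pi$. If $\Delta=0$, no batch is run. Otherwise $(1-\Delta)^N\le1/(1+N\Delta)$, so the expected number of batches is
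$$\beta=\frac{\Delta}{1-(1-\Delta)^N}\le\Delta+\frac1N.$$
Consequently $\beta\le5\delta_b$ and $N\beta\le3/2$. The worst-case expected query count obeys $Q_b\le O(b^2)+3Q_{b/2}$, so $Q_b=O(b^2)$.

**Rounds.** Put $\tau_b=1+T_b\lceil\log_2(1/\delta_b)\rceil$. Let $\kappa_b$ be the largest value of $\mathbb E(\text{rounds}-\tau_b)_+$ over all prefixes, so $\kappa_1=0$. By (3), step 1 contributes at most $2\delta_bT_b$ to this excess. A batch lasts at most $1+2\tau_{b/2}$ rounds plus the sum of the excesses of its $2N$ calls. Whether a batch is launched is decided before it runs, so
$$\kappa_b\le2\delta_bT_b+5\delta_b(1+2\tau_{b/2})+3\kappa_{b/2}.$$
For $b=b_02^{-j}$ we have $b\varepsilon\le1$, $\delta_b\le2^{-3j/2}$ and $\tau_b=O((j+1)2^{-j/2}\sqrt{b_0\Lambda})$. Hence
$$\tau_{b_0}+\kappa_{b_0}=O(\sqrt{b_0\Lambda})\sum_{j\ge0}(j+1)(3/4)^j=O(\sqrt{b_0\Lambda}).\qquad\square$$

Both samplers remain exact if the supplied value of $\varepsilon$ is wrong. The defect bound affects only their cost.

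## 5 BOTH EXPONENTS ARE NECESSARY

**Theorem 5** (Matching round lower bounds). *Fix $a\ge1$. There is $C=C(a)$ such that the following holds for all large $n$. Consider algorithms that make at most $n^a$ queries to positive tables with $K\le n^2$ and defect at most $\varepsilon\le1/(C\log n)$.*

1. *Let $\varepsilon\ge Cn^{-3/2}\sqrt{\log n}$. An algorithm whose output is within TV distance $1/2$ of $P_{(1,\dots,n)}$ on every such table needs at least $n\varepsilon^{1/3}/(C\log^{2/3}n)$ rounds.*
2. *Let $\varepsilon\ge C/n$. Suppose that on every such table the output is within TV distance $1/2$ of $P_{\mathcal A}$ for some policy $\mathcal A$, which may be adaptive, randomized and table-dependent. Then the algorithm needs at least $n\varepsilon^{1/2}/(C\log^{1/2}n)$ rounds.*

For larger $\varepsilon$, monotonicity gives $\Omega(n/\log n)$ rounds. Stopping either exact sampler at ten times its expected round and query bounds introduces error at most $1/5$, so the upper and lower bounds concern the same task.

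**Construction and mechanism.** The output is a chain of windows with $\Theta(d)$ tokens each. The first $d$ tokens of a window determine a polynomial key. The key selects a random tree of nested boxes, of depth about $\sqrt d$, and each round uncovers only one more level. At the bottom, the table exposes a random word, which weakly biases the key of the next window. A correct sample therefore requires about $(n/d)\sqrt d$ rounds.

The bias is switched on over $d$ reveals and acts on $d$ tokens. It becomes detectable when $d^3\varepsilon^2\approx\log n$, which gives the cube root. A different order could avoid this chain by filling all windows together. To defeat every order, we let each token record the window during which it was revealed. Changing that record with defect $\varepsilon$ takes about $1/\varepsilon$ steps, which gives the square root. Section C contains the full proof.

## 6 CONFIDENCE SELECTION HAS A THRESHOLD

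The maximum-confidence policy reveals the position whose row has the largest entry, breaking ties by index. Write $P_{\rm conf}$ for its law.

**Theorem 6** (Confidence threshold). *If $\varepsilon\le\delta n^{-3/2}/6$ with $\delta\le1$, then $P_{\rm conf}$ can be sampled within TV distance $\delta$ in $O(\sqrt{n\Lambda})$ expected rounds. For fixed $a\ge1$ and large $n$, sampling $P_{\rm conf}$ within distance $1/2$ on all binary tables of defect at most $85n^{-3/2}$, with at most $n^a$ queries, requires $\Omega(n/a)$ rounds.*

*Proof.* The first claim follows from Theorem 2, Lemma 1 and convexity of TV.

For the second, we hide an order inside a count-dependent product table of the kind used by Anonymous (2027, Theorem 3). Draw a uniform permutation $\pi$, and put $n'=\lfloor n/2\rfloor$ and $\alpha=60n^{-3/2}$. Let $\chi(S,i)=1$ if $|S|<n'$, $S=\{\pi_1,\dots,\pi_{|S|}\}$ and $i=\pi_{|S|+1}$, and let $\chi(S,i)=0$ otherwise. Define
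$$q_i(1\mid h)=\sin^2\!\big(\alpha\,[\,2+(|S|-n')_+-\chi(S,i)\,]\big).$$
All angles lie in $(0,\pi/4)$ for large $n$. One reveal changes any other angle by at most $\alpha$. By (1), both orientations of a swap are within $\alpha/\sqrt2$ of the product of the current rows. The defect is thus at most $85n^{-3/2}$.

The policy first reveals $\pi_1,\dots,\pi_{n'}$, and these are all zero with probability $1-o(1)$. The remaining bits are independent, with total mean at least $0.64\alpha^2n^3/24=96$. Call a string *valid* if it has at least 20 ones and none lies in $\{\pi_1,\dots,\pi_{n'}\}$. By a Chernoff bound, $P_{\rm conf}$ gives valid strings probability at least $0.99$.

Put $k=\lceil a\rceil+1$ and consider an algorithm with at most $n/(4k)$ rounds. After it submits each batch, disclose the next $k$ entries of $\pi$. If $\ell$ entries were known before, all queries with $|S|<\ell+k$ or $|S|\ge n'$ can now be answered. Answer the others with $\chi=0$. Each such answer is wrong with probability at most
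$$\binom{n-\ell}{|S|-\ell}^{-1}\le\binom{n-\ell}{k}^{-1}=O(n^{-k}).$$
This simulation therefore agrees with the true execution with probability $1-o(1)$. Its output depends on at most the first $n/4$ entries of $\pi$, and the remaining order is uniform. The output is valid with probability at most $((n-n')/(3n/4))^{20}<0.001$. Hence some $\pi$ has sampling error greater than $1/2$. □

## 7 DISCUSSION AND LIMITATIONS

Order stability and parallelism fail at different scales. Orders can generate very different laws once $\varepsilon\gg n^{-3/2}$, yet random-order sampling keeps its $\widetilde O(\sqrt n)$ bound up to $\varepsilon\asymp1/n$. Every prescribed order retains a polynomial lossless speed-up whenever the defect is polynomially small.

The defect is a supremum over contexts, which a finite audit cannot certify without further assumptions. Rounds count batches of row queries and do not measure neural inference time. Theorem 5 uses polynomial-size alphabets and very small token probabilities. We do not know whether its exponents persist for binary alphabets or under a uniform bound on log-ratio curl. It also uses positive defect and makes no claim about exactly compatible tables. All results are worst-case statements, and we report no experiments.

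## REFERENCES

N. Anari, R. Gao, and A. Rubinstein. Parallel sampling via counting. *STOC*, 2024. arXiv:2408.09442.

N. Anari, C. Baronio, CJ Chen, A. Haqi, F. Koehler, A. Li, and T.-D. Vuong. Parallel sampling via autospeculation. arXiv:2511.07869, 2025.

Anonymous. Order stability in masked generation: Swap depth and selective repair. Submitted to *ICLR*, 2027.

D. J. Foster, Y. Han, J. Qian, and A. Rakhlin. Online estimation via offline estimation: An information-theoretic framework. arXiv:2404.10122, 2024.

R. M. Karp, E. Upfal, and A. Wigderson. The complexity of parallel search. *Journal of Computer and System Sciences*, 36, 1988.

J. Kim. Path-dependent denoising: A non-conservative field perspective on order collapse in diffusion language models. arXiv:2605.09303, 2026.

Y. Kou and Y. Wang. Lower bounds for parallel diffusion sampling. arXiv:2610.09166, 2026.

Y. Leviathan, M. Kalman, and Y. Matias. Fast inference from transformers via speculative decoding. *ICML*, 2023.

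A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19, 2008.

T. Mora and L. Zdeborová. Random subcubes as a toy model for constraint satisfaction problems. *Journal of Statistical Physics*, 131, 2008.

P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

A. Shamir. How to share a secret. *Communications of the ACM*, 22, 1979.

C. Wen, W. Liang, J. Lu, and Z. Lin. Serial depth of adaptive parallel sampling: Lower bounds and schedules for masked diffusion models. arXiv:2608.25505, 2026.

X. Xu and K. Bouyarmane. Reveal policies in diffusion language models. arXiv:2612.37904, 2026.

## A A SWAP ROUTE FOR AN ADAPTIVE POLICY

We prove Lemma 1. Relabel so that $\sigma=(1,\dots,n)$. The *request* at a context is the first unrevealed position that $\mathcal A$ selects when it is replayed from the start on the revealed values. For $0\le\ell\le2n$, give position $i$ the deadline
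$$d_\ell(i)=\max\{i,\;n+2i-\ell\},$$
which is strictly increasing in $i$. At step $t$, policy $\mathcal A_\ell$ reveals the unrevealed position with deadline $t$ if there is one, and otherwise reveals the request. Then $\mathcal A_0=\mathcal A$, and $\mathcal A_{2n}$ is the identity order.

Suppose $\mathcal A_\ell$ and $\mathcal A_{\ell+1}$ are at a common context before step $t$. Every unrevealed position has $d_\ell\ge d_{\ell+1}\ge t$. The policies choose the same position unless some unrevealed $i$ has $d_{\ell+1}(i)=t$ and $d_\ell(i)=t+1$, and the request $j$ differs from $i$. In that case every other unrevealed position exceeds $i$ and has both deadlines at least $t+2$. Revealing $i$ does not change the request. So $\mathcal A_\ell$ reveals $(j,i)$ and $\mathcal A_{\ell+1}$ reveals $(i,j)$.

The two processes therefore share a decomposition into singleton and pair blocks. Their kernels differ only on the pairs, of which there are at most $n/2$. By (2), their squared Hellinger distance is at most $15n\varepsilon^2/4$. Summing the $2n$ distances gives $\mathrm{TV}\le\sqrt{30}\,n^{3/2}\varepsilon$. □

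## B PINNING WITHOUT A JOINT LAW

We prove Lemma 3. Put $\eta=1/(Kn)$. For probability vectors define
$$\psi(u)=\sum_x(u_x+\eta)\log(u_x+\eta),\qquad \mathcal D(u\|v)=\psi(u)-\psi(v)-\langle\nabla\psi(v),u-v\rangle.$$
The coordinates of $\nabla\psi(v)$ lie in an interval of length $\Lambda$. Hence
$$|\langle\nabla\psi(v),u-u'\rangle|\le\Lambda\,\mathrm{TV}(u,u'),\qquad|\psi(u)-\psi(u')|\le\Lambda. \tag{4}$$
The inequalities $y\log(y/z)-y+z\ge(\sqrt y-\sqrt z)^2$ and $0\le\sqrt{y+\eta}-\sqrt y\le\sqrt\eta$ give
$$H^2(u,v)\le\mathcal D(u\|v)+K\eta. \tag{5}$$

**An approximate martingale.** Draw the order in advance and let $J=I_b$ be its last position. Put $u_t=q_J(\cdot\mid h_t)$ for $t<b$, and $u_b=u_{b-1}$. Let $\mathcal G_t$ be generated by $J$ and the first $t$ steps.

For $t\le b-2$, condition on $\mathcal G_t$ and on $I_{t+1}=i$. The conditional mean of $u_{t+1}$ and the vector $u_t$ are the $J$-marginals of the two orientations of the swap $\{i,J\}$. Therefore
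$$\mathrm{TV}\big(\mathbb E[u_{t+1}\mid\mathcal G_t],u_t\big)\le\sqrt2\,\varepsilon, \tag{6}$$
which also holds trivially at $t=b-1$. Put $V_t=\mathbb E[\mathcal D(u_{t+1}\|u_t)\mid\mathcal G_t]$. Telescoping $\psi$ and using (4) and (6) gives
$$\sum_{t<b}\mathbb EV_t\le\Lambda(1+\sqrt2\,b\varepsilon). \tag{7}$$

**Accumulation within a stage.** Let $D_t=\mathcal D(u_t\|u_{s(t)})$. By the definition of $\mathcal D$,
$$\mathcal D(u_{t+1}\|u_{s(t)})=D_t+\mathcal D(u_{t+1}\|u_t)+\langle\nabla\psi(u_t)-\nabla\psi(u_{s(t)}),u_{t+1}-u_t\rangle.$$
Its conditional mean is at most $D_t+V_t+2\sqrt2\Lambda\varepsilon$.

Put $g_t=g-t+s(t)\in[1,g]$ and $W_t=g_tD_t$, so $W_0=W_b=0$. If the stage continues after step $t+1$, then $W_{t+1}=(g_t-1)\mathcal D(u_{t+1}\|u_{s(t)})$. If it ends, $W_{t+1}=0$, which is no larger. Hence
$$\mathbb E[W_{t+1}\mid\mathcal G_t]\le W_t-D_t+g\,(V_t+2\sqrt2\Lambda\varepsilon).$$
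Summing and using (7) gives $\sum_t\mathbb ED_t\le g\Lambda(1+3\sqrt2\,b\varepsilon)\le5g\Gamma$.

Given the first $t$ steps, both $J$ and $I_{t+1}$ are uniform on the remaining positions. We may therefore replace $J$ by $I_{t+1}$ in $\mathbb ED_t$. Equation (5) and $bK\eta\le1$ finish the proof. □

## C THE LOWER CONSTRUCTION

We prove Theorem 5. For an integer $R\ge8$, chosen in Section C.5, put
$$L=\lceil(4a+12)\log n\rceil,\qquad d=2R^2L,\qquad m=\lfloor n/(5d)\rfloor,\qquad\alpha=10\sqrt{L/d^3}.$$
Assume $m\ge2$. Then $10n^{-3/2}\le\alpha\le1/d$. All $o(1)$ terms below are uniform in $R$.

### C.1 Keys, boxes and pointers

Take a field $\mathbb F$ with $2n\le|\mathbb F|\le4n$, and identify the positions with distinct elements of $\mathbb F$. A *key* is a polynomial of degree less than $d$. Put
$$t_k=d+2RL(k-1),\qquad\gamma_k=\frac{2R-k}{2R-k+1},\qquad M_k=\lceil n^8\gamma_k^{-t_k}\rceil,$$
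so that $t_1=d$ and $t_{R+1}=2d$. For every window index $w\in[m]$ and key $c$, independently draw two objects.

- The first is a tree of depth $R$ whose nodes are boxes. Its root is $[2R]^n$. A node of depth $k-1$ has $M_k$ children. Each child deletes one uniformly random remaining symbol from every coordinate, independently.
- The second is a uniform word $v^{w,c}\in\mathbb F^n$, called the *pointer*.

Record each deletion by its rank among the remaining symbols. The deletions at depths $1,\dots,R$ then form independent *layers*. We regard the pointer as layer $R+1$.

A node *fits* a partial word $z_U$ if its box allows $z_i$ for every $i\in U$. Each depth-$k$ child of a fitting node fits independently with probability $\gamma_k^{|U|}$. Since $\gamma_k\le1-1/(2R)$,
$$M_k\gamma_k^{|U|}\le\zeta:=2n^8e^{-L}\qquad\text{whenever }|U|\ge t_{k+1}. \tag{8}$$

**Lemma 7** (Good instances). *With probability $1-o(1)$, the following hold for every tree, every $1\le k\le R$ and every $z_U$.*

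1. *If $|U|\in\{t_k,t_k+1\}$, every fitting node of depth $k-1$ has $(1\pm n^{-3})M_k\gamma_k^{|U|}$ fitting children.*
2. *If $|U|\ge t_k$, at most $n^2$ nodes of depth $k-1$ fit.*

*Proof.* We have $\log M_k\le\log(2n^8)+2d/R$. There are therefore $e^{O(n\log n)}$ choices of tree, node and partial word.

In part 1 the count is binomial with mean at least $n^8/2$, so each failure has probability at most $2e^{-n^2/6}$.

In part 2 the fitting nodes of depth less than $k$ form a branching process. Its offspring are binomial with means at most $\zeta$, by (8). Let $Z$ be its total size. Induction from the last generation gives $\mathbb Ee^Z\le3$, because $e\cdot e^{2\zeta}\le3$. Each failure thus has probability at most $3e^{-n^2}$. A union bound completes the proof. □

For a given tree, let $\mu_k$ be the law of a uniform point in a uniform node of depth $k$. On a good instance, part 1 gives
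$$\mu_k(z_U)=(1\pm n^{-3})\,\mu_{k-1}(z_U)\qquad\text{for }|U|\in\{t_k,t_k+1\}. \tag{9}$$
In particular, if $|U|=t_k$ and $\mu_{k-1}(z_U)>0$, then $\mu_k(z_U)>0$. The one-position conditionals of the two laws given $z_U$ are then within Hellinger distance $3n^{-3}\le\alpha$.

### C.2 The two tables

Each token has a *payload* $(r,z)\in\mathbb F\times[2R]$ and either belongs to one window or is *blank*. Blank payloads are uniform. In a given context, let $U$ be the set of revealed positions in window $w$, and let $t=|U|$. For $t\ge d$, put $k(t)=\max\{k\le R:t_k\le t\}$. The payload row for a new position $i$ in window $w$ has three cases.

- The window is **live with key $c$** if $t\ge d$, $r_j=c(j)$ for all $j\in U$, and $\mu_{k(t)}(z_U)>0$ in the tree of $(w,c)$. Then $r_i=c(i)$, and $z_i$ is drawn from $\mu_{k(t)}(\cdot\mid z_U)$.
- The window is **dead** if $t\ge d$ and it is not live. Then the payload is uniform.
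- The window is **open** if $t<d$. Then $z_i$ is uniform and independent of $r_i$. If window $w-1$ is live with key $c'$ and count $t'$, put
$$\theta=\alpha\min\{(t'-2d)_+,\;d-1-t\},$$
and otherwise put $\theta=0$. With probability $\sin^2\theta$, copy $r_i=v_i^{w-1,c'}$. Otherwise draw $r_i$ uniformly.

In the **fixed table**, window $w$ consists of positions $5d(w-1)+1,\dots,5dw$, and any later positions are blank.

In the **clocked table**, each token also carries a tag that names its window or marks it as blank. The tag is drawn before the payload. When $|S|=5d(w-1)+s$ with $0\le s<5d$ and $w\le m$, the tag is $w$ with probability
$$\sin^2\!\Big(\frac\pi{2d}\min\{s,\,d,\,5d-s\}\Big),$$
and is blank otherwise. When $|S|\ge5dm$, it is blank.

Both alphabets have size at most $8nR(m+1)\le n^2$. To make the tables positive, we finally mix each row with the uniform law at weight $n^{-4}$. This changes each output law by at most $n^{-3}$ in TV. It increases the defect by at most $2\sqrt2\,n^{-2}\le\alpha$, and it gives an algorithm no extra information. We analyze the rows before mixing.

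### C.3 The defect at every context

**Lemma 8** (Uniform defect). *On a good instance, the positive fixed table has defect at most $11/(R^3L)$, and the positive clocked table has defect at most $3/(R^2L)$.*

*Proof.* A dead window stays dead under every extension, since ancestors of fitting nodes also fit. By (9), a live window almost surely stays live, with the same key, under its own row. Also by (9), a window that reaches count $d$ is live.

Assign two new positions to windows $w$ and $w'$, either of which may be blank. We show that both orientations of their payload kernel are within $\alpha$ of a common reference.

*Case 1: $w=w'$ is live with count $t$.* The reference evaluates the key at both positions and draws the two $z$-values from $\mu_{k(t)}(\cdot\mid z_U)$. In either orientation, the first row agrees with the reference. The second row agrees if $k(t+1)=k(t)$, and is otherwise within $\alpha$ by (9).

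*Case 2: $w=w'$ has count $d-1$.* Here $\theta=0$. The reference evaluates a uniform key consistent with $r_U$ and draws both $z$-values independently and uniformly. The first row agrees with the reference. The second is within $\alpha$ by (9) with $k=1$.

*Case 3: all other situations.* The reference is the product of the two current rows. Almost surely, the first reveal either leaves the second row unchanged or changes only its angle $\theta$, by at most $\alpha$. Equation (1) and contraction give the claim.

The two payload kernels are thus within $2\alpha$ of each other. After mixing, the fixed table has defect at most $3\alpha\le11/(R^3L)$.

For the clocked table, consecutive tag laws are within $\omega=\pi/(2\sqrt2\,d)$ by (1). In each orientation, replace the second tag law by the first, at cost $\omega$. The two orientations now have the same law for the pair of tags, and their conditional payload kernels are within $2\alpha$. After mixing, the defect is at most $2\omega+3\alpha\le6/d=3/(R^2L)$. □

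### C.4 Decoders produce a chain that few rounds cannot

A context *touches* $(w,c)$ if window $w$ has at least $d$ revealed tokens and all their $r$-values agree with $c$. It touches at most one key per window. Call $c'$ a *successor* of $(w,c)$ if $c'(i)=v_i^{w,c}$ for at least $L$ positions $i\in[n]$. A complete string is a *chain* if it touches pairs $(1,c_1),\dots,(m,c_m)$ in which each $c_{w+1}$ is a successor of $(w,c_w)$.

**Lemma 9** (Decoders output chains). *On a good instance, the identity order on the fixed table outputs a chain with probability $1-o(1)$. So does every policy on the clocked table.*

*Proof.* In both settings the windows are filled consecutively. Each receives at least $3d$ tokens and never dies. In a window $w\ge2$, the token revealed at count $t<d$ therefore has $\theta=\alpha(d-1-t)$. The copying coins are independent, with total mean
$$\sum_{s<d}\sin^2(\alpha s)\ge0.64\,\alpha^2d^3/4=16L.$$
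By a Chernoff bound, at least $L$ coins succeed except with probability $e^{-L}$. The key interpolates these tokens, so it is a successor. Take a union bound over the windows. □

**Lemma 10** (Chains need many rounds). *On either random table, an algorithm with at most $n^a$ queries and fewer than $(m-1)(R+1)$ rounds outputs a chain with probability $o(1)$.*

*Proof.* Fix the algorithm's coins and suppose it uses $s$ rounds. Treat its output as an unanswered query in round $s+1$. Let $\tau(w,c)$ be the first round in which a query touches $(w,c)$. In round $u$, that pair has *age* $u-\tau(w,c)+1$.

**A simulation.** After each of the first $s$ batches is submitted, disclose layer $j$ of every touched pair of age $j\le R+1$. Answer the batch by the rules of Section C.2, with one change. If a queried context touches a pair of age $j\le R$ and that window has count $t\ge t_{j+1}$, treat the window as dead.

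These answers use only disclosed layers. Indeed, at age $j\le R$ and count $t<t_{j+1}$, we have $k(t)\le j$ and $t<2d$, so neither a deeper layer nor the pointer is needed. At age at least $R+1$, all layers are disclosed. Each layer is therefore independent of the simulated history at the moment it is disclosed.

**The simulation is accurate.** A window is wrongly treated as dead only if some node of depth $j$ fits its word. Before layer $j$ is disclosed, the number of fitting nodes of depth $j-1$ is already determined. If that number is at most $n^2$, equation (8) bounds the conditional error probability by $n^2\zeta$. On a good instance it is always at most $n^2$. Each query touches at most $n$ pairs, so the true and simulated executions differ with probability at most $o(1)+n^{a+3}\zeta=o(1)$.

**Successors cannot be prepared in advance.** After the output, disclose the remaining pointers of all touched pairs. A fixed key is a successor for a fresh pointer with probability at most $\binom nL|\mathbb F|^{-L}\le2^{-L}$. At most $n(n^a+1)$ pairs are touched. Hence, except with probability $n^2(n^a+1)^22^{-L}=o(1)$, no pointer has a successor among the keys touched before its disclosure.

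On this event, consider a chain in the simulated output. For each $w<m$, the pair $(w+1,c_{w+1})$ is first touched after the pointer of $(w,c_w)$ is disclosed. That disclosure must then occur in round $\tau(w,c_w)+R\le s$. Thus
$$\tau(w+1,c_{w+1})\ge\tau(w,c_w)+R+1.$$
It follows that $s+1\ge1+(m-1)(R+1)$, contrary to the assumed number of rounds. □

### C.5 Choice of parameters

By Lemmas 7 and 10, any algorithm with fewer than $(m-1)(R+1)$ rounds has a good instance on which it outputs a chain with probability $o(1)$. By Lemma 9, its output law is then at TV distance $1-o(1)$ from the identity-order law in the fixed case, and from every policy law in the clocked case. Moreover,
$$(m-1)(R+1)\ge\frac{mR}2\ge\frac n{40RL}.$$

For part 1, use the fixed table with $R=\lceil(11/(\varepsilon L))^{1/3}\rceil$. For part 2, use the clocked table with $R=\lceil(3/(\varepsilon L))^{1/2}\rceil$. Lemma 8 gives defect at most $\varepsilon$ in both cases. When $C$ is large enough, the upper restriction on $\varepsilon$ gives $R\ge8$. The respective lower restrictions give $20R^2L\le n$, and hence $m\ge2$. Finally, $RL=O(\varepsilon^{-1/3}L^{2/3})$ in part 1 and $RL=O(\varepsilon^{-1/2}L^{1/2})$ in part 2. This proves Theorem 5. □
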